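# The Coordination Cost of Temporally-Biased Sampling with a Co-Partitioned Reservoir

Claude

*Autonomous unpublished manuscript*

## Abstract

When a time-biased sample is spread over $m$ workers and every item stays where it arrived, the workers must agree on how many items each contributes. The distributed R-TBS algorithm of Hentschel, Haas, and Tian does this by synchronizing all workers at every batch. We determine how much of this coordination is necessary. After each batch, we require exactly proportional inclusion probabilities, at most $n$ sample items, exactly $n$ items whenever the total weight is at least $4n$, and variance at most $n$ for sums of $[0,1]$-valued attributes. For $m\ge2$, $n\ge4096m$, and exponential decay at rate $\lambda$, the optimal long-run expected number of messages per batch is
$$\Theta\bigl(\min\{m,\ \lambda\sqrt{mn}\}\bigr).$$
We also obtain tight bounds for shifted polynomial decay with a fixed exponent above 1, and for relaxed size and variance requirements. If the expected sample size must be maximal at all times, the lower bound for exponential decay rises to $\Omega(\min\{m,\lambda n,\lambda m\sqrt n\})$. Without decay, we maintain an exactly uniform sample of a $T$-item stream with $O(\sqrt{mn}\log T)$ expected messages, which is optimal for $T\ge n^2$. Keeping such a sample at a coordinator is known to require $\Omega(n\log(T/n))$ messages. Streams are fixed in advance, and each message in our algorithms holds $O(1)$ real numbers.

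## 1 Introduction

A machine learning model can be kept current by retraining it on a sample that favors recent data. Hentschel, Haas, and Tian [1] developed this approach. Their R-TBS algorithm bounds the sample size by $n$ and makes an item's inclusion probability proportional to $f(\alpha)$, where $\alpha$ is its age and $f$ is a decay function. The proportionality is exact for exponential decay. When the data arrives at $m$ different workers, there are two established ways to keep a fixed-size sample up to date.

**Collecting the sample:** Each newly sampled item can be sent to a master node. Even without decay, this takes $\Theta(n)$ messages every time the stream doubles in length, for $n\ge m$ [3, 12].

**Synchronizing at every batch:** The fastest implementation of R-TBS in [1] uses a *co-partitioned reservoir*, in which items never leave their worker. In this distributed algorithm, D-R-TBS, the master gathers the local batch sizes and tells each worker how many items to insert and delete. This takes $\Theta(m)$ messages per batch, however little the batch changes the sample. We ask how far this cost can be reduced.

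**Lower bounds:** We allow the expected sample size to fall short of $n$ by $\sigma\ge0$ when the total weight is at least $4n$. We allow bounded sums over the sample to have variance $\kappa n$, where $\kappa\ge1$. Set $\tau=\sigma+\sqrt{\kappa mn}$, and suppose that $m\ge2$ and $\tau\le n/64$. For every summable decay function, with $\gamma=1/\sum_\alpha f(\alpha)$, we show that
$$\Omega\bigl(m\min\{1,\gamma n/\tau\}\bigr)$$
messages per batch are necessary. This holds even with messages of unlimited length and free broadcast. For exponential decay with $\sigma=0$ and $\kappa=1$, the message count of D-R-TBS therefore cannot be improved by more than a constant factor once $\lambda\ge\sqrt{m/n}$.

**Q-TBS:** For slower decay or shorter batch intervals, it can be improved. Our Quota-Based TBS algorithm (Q-TBS) matches the lower bound for exponential decay, and for shifted polynomial decay with a fixed exponent above 1. These are the two families used in the experiments of [1]. With $\sigma=0$ and total weight at least $4n$, Q-TBS returns exactly $n$ items with exactly the R-TBS inclusion probabilities, although the total weight that defines those probabilities is tracked only approximately. For exponential decay it stores at most $4n$ items. For other decay functions we bound only the communication.

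**Maximal sample size:** When the total weight is below $4n$, the expected size of a Q-TBS sample can be up to $\tau/2$ below the maximum, which R-TBS attains under exponential decay. This small gap is expensive to close. With $\kappa=1$, closing it requires $\Omega(\min\{m,\lambda n,\lambda m\sqrt n\})$ messages per batch.

**Q-RS:** Without decay, we can preserve the whole distribution of the sample. For $n\ge16m$, our second algorithm maintains an exactly uniform $n$-subset of a stream of $T\ge n$ items with $O(\sqrt{mn}\log T)$ expected messages and $O(n)$ expected storage.

**Organization:** Section 2 gives the model and Section 3 the lower bounds. Sections 4 and 5 present Q-TBS and Q-RS. Section 6 discusses related work and Section 7 concludes. The proofs are in Appendix A.

## 2 Background

**Batches and weights:** Batch $\mathcal B_k$ arrives at step $k=1,2,\ldots$ and is divided arbitrarily among the workers. The stream does not depend on the algorithm's random choices. The decay function $f\ge0$ is nonincreasing with $f(0)=1$, and we write $F_\infty=\sum_{\alpha\ge0}f(\alpha)$ and $\gamma=1/F_\infty$. At step $k$, an item $x\in\mathcal B_i$ has weight $f_k(x)=f(k-i)$. The items received by worker $j$ have total weight $W_{k,j}$, and $W_k=\sum_jW_{k,j}$.

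**Communication:** During each step, the workers exchange messages with a master. Each worker then outputs a subset of the items that it has received so far. The sample $S_k$ is the union of these subsets.

As usual in distributed monitoring [2, 7], communication is instantaneous. In our algorithms the workers process a batch in turn, a message holds $O(1)$ real numbers, and a broadcast counts as $m$ messages. Our lower bounds permit shared randomness, any number of rounds per step, and arbitrarily long messages that everyone can read. They count only the workers that *speak*, meaning send some message, in each step.

The *cost* of an algorithm is the supremum, over streams with bounded batch sizes, of
$$\limsup_{k\to\infty}\ \frac1k\,\mathrm E[\text{number of messages in steps }1,\ldots,k].$$

**Sample requirements:** A *$(\sigma,\kappa)$-sampler* satisfies the following for every stream and every $k$.

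- **(S1)** $|S_k|\le n$ with probability 1.
- **(S2)** There is a number $\rho_k$ such that $\Pr[x\in S_k]=\rho_kf_k(x)$ for every item $x$.
- **(S3)** $\mathrm E|S_k|\ge n-\sigma$ whenever $W_k\ge4n$.
- **(S4)** $\operatorname{Var}\bigl[\sum_{x\in S_k}h(x)\bigr]\le\kappa n$ for every fixed function $h$ from items to $[0,1]$.

For exponential decay, R-TBS satisfies (S1)–(S3) with $\sigma=0$ and $\rho_k=\min(1,n/W_k)$. Condition (S4) asks for the usual accuracy of $n$ random items. Given (S1), it holds with $\kappa=1$ whenever inclusions are pairwise nonpositively correlated. Some condition of this kind is needed. Otherwise, if all local weights exceed $n$, the entire sample could come from one randomly chosen worker.

**Latent samples:** We use the latent samples of [1] in vector form. Call a random vector $\zeta$, with one coordinate in $[0,1]$ per item, *admissible* if its sum is deterministic and $\mathrm E[\zeta_x\zeta_y]\le\mathrm E\zeta_x\,\mathrm E\zeta_y$ for $x\ne y$. Appending constant coordinates preserves admissibility. So does multiplication by a constant, provided that the coordinates stay in $[0,1]$.

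A *pivot* [5, 11] acts on two fractional coordinates $(a,b)$.

- If $a+b\le1$, they become $(a+b,0)$ with probability $a/(a+b)$, and $(0,a+b)$ otherwise.
- If $a+b>1$, they become $(1,a+b-1)$ with probability $(1-b)/(2-a-b)$, and $(a+b-1,1)$ otherwise.

A pivot preserves the sum and the conditional mean of each coordinate. It replaces the product $ab$ by $\max(0,a+b-1)\le ab$, so it also preserves admissibility. To *settle* a vector is to pivot until at most one coordinate is fractional. A settled admissible vector is a *latent sample*. It has $\lceil\sum_x\zeta_x\rceil$ nonzero coordinates.

## 3 Lower Bounds

Throughout this section we assume that
$$m\ge2,\qquad \sigma\ge0,\qquad \kappa\ge1,\qquad \tau:=\sigma+\sqrt{\kappa mn}\le n/64. \tag{1}$$
All implied constants are absolute.

### 3.1 Saturated Samples

The model does not require the master to know anything about the sample. However, a hard size bound forces the messages to determine a quota for each worker, with the quotas summing to at most $n$. Conditions (S2)–(S4) then force these quotas to follow the workers' shares of the weight. The quota of a silent worker cannot respond to its input.

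**Lemma 3.1.** *Let $m'=\lfloor m/2\rfloor$ and fix the first $k-1$ batches. In step $k$, give each worker $j\le m'$ exactly $a\xi_j$ items, where the $\xi_j$ are independent fair bits, and give the other workers fixed inputs. Suppose that, for every $\xi$,*
$$4n\le W_k\le\frac{am'n}{16\tau}\qquad\text{and}\qquad W_{k,j}\le W_k/2\quad(j\le m').$$
*Then, for any $(\sigma,\kappa)$-sampler, the expected number of workers that speak in step $k$ is at least $m'/4$.*

We apply the lemma as often as the decay permits.

**Theorem 3.2.** *Under (1), if $F_\infty<\infty$, then every $(\sigma,\kappa)$-sampler has cost $\Omega(m\min\{1,\gamma n/\tau\})$.*

### 3.2 Maximal Sample Size

Under exponential decay, R-TBS also achieves $\mathrm E|S_k|=\min(n,W_k)$ at every step. For a sampler with this property, a sample of fewer than $n$ items certifies that $W_k<n$. When the weight stays just below $n$, such certificates must be renewed frequently.

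**Theorem 3.3.** *Let $f(\alpha)=e^{-\lambda\alpha}$ with $\lambda>0$, and assume (1) with $\sigma=0$. Every $(0,\kappa)$-sampler that always satisfies $\mathrm E|S_k|=\min(n,W_k)$ has cost*
$$\Omega\Bigl(\min\bigl\{m,\ \lambda n,\ \lambda m\sqrt{n/\kappa}\bigr\}\Bigr).$$

For $\kappa=1$ and small $\lambda$, this exceeds the bound of Theorem 3.2 by a factor of order $\min\{\sqrt m,\sqrt{n/m}\}$.

## 4 Quota-Based TBS

In this section we assume that, for some $\lambda\ge0$,
$$f(\alpha+1)\ge e^{-\lambda}f(\alpha)\quad\text{for all }\alpha. \tag{2}$$
The algorithm moves sample slots between workers in blocks of at most $g$ slots, where $g$ is a power of two with $4mg\le n$. Set $\epsilon=mg/n$.

### 4.1 Rounds and Quotas

As in forward decay [4], we use the rescaled weights $w_j=e^{\lambda k}W_{k,j}$ and their total $w=\sum_jw_j$. By (2), these never decrease. During its turn in a step, worker $j$ regards $w_j$ as growing continuously from its old value to its new one.

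**Rounds:** We divide this growth into rounds, following [2]. The first round begins after the first nonempty batch, which its recipients announce. At the start of a round, the master collects the current values $v_j=w_j$ and broadcasts $v=\sum_jv_j$. A worker sends a signal each time its weight has grown by a further $\epsilon v/(2m)$, and the $m$th signal overall ends the round. Thus
$$v\le w\le(1+\epsilon)v \tag{3}$$
during a round, and $w\ge(1+\epsilon/2)v$ at its end. The rounds depend only on the stream.

**Quotas:** We want integers $N_j$ that sum to $n$ and satisfy $\mathrm EN_j=nw_j/w$ exactly. Worker $j$ knows its provisional share $s_j=nw_j/v$, but nobody knows the correction factor $v/w$. We obtain this factor as the survival probability of a *ticket* that has a random failure rate. The worker reports its share on the grid
$$\mathcal G=\{0\}\cup\{1,2,4,\ldots,g\}\cup\{2g,3g,\ldots\}.$$
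The fine spacing near zero keeps a worker from being asked for more items than it can supply.

> **Algorithm 1: Maintaining quotas during a round**
>
> 1. *Base slots.* Let $c_j=g\lfloor nv_j/(vg)\rfloor$ and $C=\sum_jc_j$. The master forms $c_j/g$ blocks of $g$ slots for each worker $j$. It arranges all blocks in uniformly random order, and appends a second copy of this list.
> 2. *Rounded shares.* Worker $j$ draws $U_j$ uniformly from $(0,1)$. If $q\le s_j<q'$ for consecutive $q,q'\in\mathcal G$, it sets $y_j=q'$ when $U_j<(s_j-q)/(q'-q)$, and $y_j=q$ otherwise. It reports $y_j$ initially and at every change.
> 3. *Tickets.* The master draws independent exponential variables $E_1,\ldots,E_{3m}$ with mean $1/v$ and broadcasts $\Lambda=\sum_tE_t$. Each worker reports the ticks of a Poisson clock that has rate $\Lambda$ per unit of its own weight growth. At each tick, the master picks $t$ with probability $E_t/\Lambda$ and cancels ticket $t$.
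> 4. *Extra slots.* Worker $j$ has $y_j-c_j$ extra slots, packed in order of creation into cells of capacity $g$. Each new cell receives the next unassigned ticket, whether cancelled or not. Let $z_j$ count the extra slots of $j$ whose ticket is not cancelled, and let $Z=\sum_jz_j$.
> 5. *Quotas.* Let $N_j$ be $z_j$ plus the number of slots of worker $j$ among the first $n-Z$ slots of the list. The master sends $N_j$ initially and whenever it changes.

**Lemma 4.1.** *Algorithm 1 is well defined, and at every fixed moment:*

1. *the $N_j$ are nonnegative integers with sum $n$, with $N_j\le\max(1,3s_j)$ and with $N_j=0$ if $s_j=0$;*
2. *$\mathrm EN_j=nw_j/w$;*
3. *$\operatorname{Var}[\sum_j\eta_jN_j]\le2mg^2$ for every $\eta\in[0,1]^m$.*

*The first $R$ rounds use $O(mR+m\log g)$ messages in expectation.*

### 4.2 The Algorithm

Each worker keeps a local latent sample that is large enough for any quota it can receive.

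> **Algorithm 2: Q-TBS at worker $j$, at the end of step $k$**
>
> 1. Set $V=e^{-\lambda k}v$ and $\rho'_k=\min(1,3n/V)$.
> 2. Form a latent sample $\zeta$ of the local items with $\mathrm E\zeta_x=\rho'_kf_k(x)$.
> 3. If $V\ge3n$, multiply a copy of $\zeta$ by $N_j/(3s_j)$, settle it, and output the items whose coordinate is 1.
> 4. Otherwise, let $\rho=\min\{1,(n-m)/((1+\epsilon)V)\}$. Multiply a copy of $\zeta$ by $\rho/\rho'_k$, settle it, and output each item with probability equal to its coordinate.

A worker with no items outputs nothing. The random choices in Algorithm 2 are independent across workers and independent of those in Algorithm 1.

For exponential decay, line 2 is an in-place update. The worker multiplies its previous vector by $e^{-\lambda}\rho'_k/\rho'_{k-1}$, appends the new items with value $\rho'_k$, and settles. For other decay functions, it retains its items and settles the vector $(\rho'_kf_k(x))_x$ afresh.

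### 4.3 Algorithm Properties

**Theorem 4.2.** *Assume (2), and let $g$ be a power of two with $4mg\le n$. Then Q-TBS satisfies (S1) and (S2), and:*

1. *$|S_k|=n$ whenever $W_k\ge4n$;*
2. *$\mathrm E|S_k|\ge\min(W_k,n-2mg)$ for all $k$;*
3. *the variance in (S4) is at most $\max(n,\ n/2+2mg^2)$;*
4. *the first $k$ steps use $O\bigl((n/g)(\lambda k+\ln(2+W_k))+m\log g\bigr)$ messages in expectation;*
5. *for $f(\alpha)=e^{-\lambda\alpha}$, the workers together store at most $4n$ items between batches.*

*If line 4 is always used in place of line 3, all of these assertions except item 1 still hold, and the variance is at most $n$.*

**Corollary 4.3.** *Under (1) and (2), some $(\sigma,\kappa)$-sampler has cost $O(m\min\{1,\lambda n/\tau\})$. Consequently, for exponential decay at rate $\lambda>0$, the optimal cost is*
$$\Theta\Bigl(\min\Bigl\{m,\ \frac{\lambda mn}{\sigma+\sqrt{\kappa mn}}\Bigr\}\Bigr).$$
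*The same holds for $f(\alpha)=((1+d)/(1+d+\alpha))^s$ with $d\ge0$ and $s>1$, where $\lambda=s/(1+d)$ and the constants depend only on $s$.*

*Remark 1.* Giving up as many as $\sqrt{\kappa mn}$ items of a saturated sample saves only a constant factor in communication.

## 5 Quota-Based Reservoir Sampling

Q-TBS controls inclusion probabilities and variances. When $f\equiv1$, we can make the sample exactly uniform at every time.

### 5.1 The Algorithm

Process the items one at a time, and let $w_j$ count those received by worker $j$. Assume $n\ge16m$. Once $w\ge n$, it suffices that the quota vector have the multivariate hypergeometric law
$$P(N)=\prod_i\binom{w_i}{N_i}\Big/\binom wn.$$
Each worker then outputs a uniform $N_j$-subset of its own items, and the union is uniform.

When an item arrives at worker $j$, classical reservoir sampling moves one slot from worker $i$ to worker $j$ with probability $N_i/(w+1)$. Here all counts are taken before the arrival. The new law $P'$ therefore satisfies
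$$P'-P=\frac1{w+1}\sum_{i\ne j}D_i,\qquad D_i(N)=(N_i+1)P(N+e_i-e_j)-N_iP(N), \tag{4}$$
where $e_i$ is a unit vector and $P$ is zero outside its support.

The two terms of $D_i$ typically almost cancel. As in a maximal coupling, we move only the net probability mass, and we do so for one pair of workers at a time. Let $r=N_j/(w_j+1)<1$, and write $t^+=\max(t,0)$.

> **Algorithm 3: Q-RS update for an arrival at worker $j$**
>
> 1. Choose at most one partner $i\ne j$, where $i$ is chosen with probability
> $$p_i=\frac{(N_i-rw_i)^+}{(1-r)(w+1)}.$$
> 2. If $i$ is chosen, redraw $N$ on the line $\{N+t(e_j-e_i):t\in\mathbb Z\}$, with probabilities proportional to $D_i^+$.

**Lemma 5.1.** *We have $p_i\le N_i/(w+1)$, and Algorithm 3 transforms $P$ into $P'$. The expected number of slots moved is at most $n/(w+1)$. The distribution of the new pair $(N_i,N_j)$ in line 2 depends only on $w_i$, $w_j$, and $N_i+N_j$.*

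### 5.2 Distributed Implementation

Nobody knows the $p_i$, so we simulate line 1 by rejection from known upper bounds.

**Shared information:** Use the rounds of Section 4.1, starting at $w=n$, with $\epsilon=\sqrt{m/n}$ and a signal after every $d=\lceil\epsilon v/(2m)\rceil$ local arrivals. Since $\epsilon v/m\ge1$, we have $d\le\epsilon v/m$. Hence $w+1\le v+2md\le(1+2\epsilon)v$ before each arrival.

The master knows $G=\sum_i(N_i-nv_i/v)^+$. It broadcasts $\bar G=G+\sqrt{mn}$ at the start of each round, and whenever more than $\sqrt{mn}$ slots have moved since the last broadcast. Moving one slot changes $G$ by at most 1, so $G\le\bar G\le G+2\sqrt{mn}$ before each arrival.

**Choosing a partner:** Worker $j$ computes
$$A=\frac{\bar G+(n-rv)^+}{(1-r)v}$$
and *calls* the master, sending $w_j$, with probability $\min(1,A)$. The master can then compute
$$\bar p_i=\frac1v\min\Bigl\{N_i,\ \frac{(N_i-rv_i)^+}{1-r}\Bigr\}.$$
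Because $v\ge n$ and $\sum_i(N_i-rv_i)^+\le G+(n-rv)^+$, we have $\sum_i\bar p_i\le\min(1,A)$. Because $v_i\le w_i$, Lemma 5.1 gives $p_i(w+1)/v\le\bar p_i$.

The master proposes each $i\ne j$ with probability $\bar p_i/\min(1,A)$ and asks the proposed worker for $w_i$. It keeps the proposal with probability $(N_i-rw_i)^+/((1-r)v\bar p_i)$. Finally, it accepts with probability $v/(w+1)$. The overall probability of choosing $i$ is exactly $p_i$.

**The last coin:** The master polls a uniformly random worker for its number $e$ of earlier arrivals in this round that have not been signalled. If there have been $t<m$ signals in the round, it tosses a coin with heads probability $(1+td+me)/v\le2\epsilon\le1/2$. Averaged over the worker, the heads probability is $q=(w+1-v)/v$.

The master repeats this, with a fresh poll each time, until the first tail. It accepts if the number of heads is even. This standard construction [6] accepts with probability $1/(1+q)=v/(w+1)$ and uses at most two polls in expectation.

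Start-up and the reduction of storage are described in the proof of the following theorem.

**Theorem 5.2.** *Let $f\equiv1$.*

1. *If $n\ge16m$, Q-RS outputs all items until $n$ have arrived, and an exactly uniform $n$-subset after every later arrival. On $T\ge n$ items it uses $O(\sqrt{mn}\log T)$ messages in expectation. The expected number of stored items at any fixed time is $O(n)$.*
2. *If $m\ge2$, $n\ge4096m$, and $T\ge12n$, then every $(0,1)$-sampler uses $\Omega(\sqrt{mn}\log(T/n))$ expected messages on some stream of at most $T$ items. This applies in particular to every exactly uniform sampler.*

*Remark 2.* Uniformity holds at each time separately. The joint law of samples at different times is not that of classical reservoir sampling.

## 6 Related Work

**Samples held by the workers:** The closest work is D-R-TBS [1], from which we take the problem, the co-partitioned reservoir, and latent samples. Sanders et al. [10] keep local reservoirs and draw the local sample sizes whenever a global sample is requested. Hübschle-Schneider and Sanders [8] maintain uniform and weighted reservoirs by running a distributed selection after each batch. They observe that some selections can be skipped if the sample size may vary. Our algorithms skip synchronization while keeping the size fixed. Zhang and Alanwar [14] study the coordination needed to draw shard quotas for a fixed input, whereas our input changes over time.

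**Samples held by a coordinator:** Cormode et al. [3] and Tirthapura and Woodruff [12] determine the message complexity of uniform sampling in this setting. Jayaram et al. [9] extend the bound to weighted sampling by successive draws, which does not satisfy (S2). For $n\ge m$ these bounds are linear in $n$. Theorem 5.2 shows that leaving the items in place reduces this dependence to a square root.

**Distributed tracking:** Tracking a count to relative error $\varepsilon$ costs $\Theta(m/\varepsilon)$ messages per doubling deterministically [13]. Huang, Yi, and Zhang [7] show that randomization gives $\Theta(\sqrt m/\varepsilon)$ when $m\le1/\varepsilon^2$. Our trade-off has these two forms at $\varepsilon=\sigma/n$ and $\varepsilon=\sqrt{\kappa/n}$. We borrow from [7] the use of independent unbiased local errors, and hard inputs with one bit per worker. Those results concern approximate estimates held by the coordinator. Our upper bounds need exactly unbiased ratios with an exact sum, or an exact joint law, and our lower bounds apply even though the coordinator has no output.

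## 7 Conclusion

Under (1), we have determined the coordination cost of a co-partitioned time-biased sample, up to constant factors, for exponential and shifted polynomial decay. For exponential decay with $\sigma=0$ and $\kappa=1$, synchronizing at every batch has optimal order exactly when $\lambda=\Omega(\sqrt{m/n})$.

Two gaps remain. We have no matching upper bound for Theorem 3.3 when $\lambda$ is small. Also, our general bounds do not match for decay functions whose largest one-step decay rate is much greater than $\gamma$, such as sliding windows.

## Appendix A: Proofs

The lower bounds use the rectangle property of communication protocols. Fix all random choices and all earlier batches, and let each worker's current input be determined by one bit. The *transcript* records all messages and silences of the current step.

A bit vector $\xi$ produces a given transcript exactly when each worker's behavior is consistent with that transcript. These vectors therefore form a product set. On this set, the number $N_j$ of items output by worker $j$ depends only on that worker's bit.

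Let $\xi^j$ be $\xi$ with bit $j$ flipped. Call $j$ *free* if it is silent on both $\xi$ and $\xi^j$. In that case the two inputs produce the same transcript. If $\xi$ is uniform and $j$ speaks with probability $\beta_j$, then
$$\Pr[j\text{ is not free}]\le2\beta_j. \tag{5}$$
There are finitely many $\xi$, so properties that hold with probability 1 may be assumed to hold for all $\xi$ at once.

**Proof of Lemma 3.1.** With the random choices fixed, let $Q_j$ be the maximum of $N_j$ over all inputs that produce the observed transcript. These inputs form a product set, so one of them attains all the maxima. By (S1), $\sum_jQ_j\le n$.

Now fix $\xi$ and take expectations over the random choices. Let $\mu_j=nW_{k,j}/W_k$. By (S3), $\sum_j\mathrm E(Q_j-N_j)\le\sigma$. By (S2), $\mathrm EN_j=\mu_j\,\mathrm E|S_k|/n$, so $\sum_j|\mathrm EN_j-\mu_j|\le\sigma$.

Apply (S4) to the indicator of the items of a set of workers, and average over all such sets. This gives
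$$\tfrac14\operatorname{Var}\Bigl[\sum_jN_j\Bigr]+\tfrac14\sum_j\operatorname{Var}N_j\le\kappa n.$$
By Cauchy–Schwarz, $\sum_j\mathrm E|N_j-\mathrm EN_j|\le2\sqrt{\kappa mn}$. Adding the three bounds yields
$$\sum_j\mathrm E|Q_j-\mu_j|\le2\tau. \tag{6}$$

Raising $\xi_j$ from 0 to 1 increases $\mu_j$ by
$$\frac{na\,(1-W_{k,j}/W_k)}{W_k+a}\ge\frac{8\tau}{m'},$$
where the weights are evaluated at $\xi_j=0$. If $j$ is free, then $Q_j$ is the same on $\xi$ and $\xi^j$, so the two values of $|Q_j-\mu_j|$ average at least $4\tau/m'$. Averaging (6) over $\xi$ and using (5), we get
$$2\tau\ge\sum_{j\le m'}(1-2\beta_j)\frac{4\tau}{m'}.$$
Hence $\sum_j\beta_j\ge m'/4$. ∎

**Proof of Theorem 3.2.** Set $a=4n$ and $\ell=\lceil64\tau F_\infty/n\rceil$. Items arrive only at multiples of $\ell$. At each such step, worker $m$ receives $a$ items, and each worker $j\le m'$ receives $a\xi_j$ items, with fresh fair bits.

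At these steps, $W_k\ge4n$. Also $W_{k,j}\le W_{k,m}$, so $W_{k,j}\le W_k/2$ for $j\le m'$. Since $f$ is nonincreasing, $\sum_{i\ge0}f(i\ell)\le1+F_\infty/\ell\le n/(32\tau)$. Therefore
$$W_k\le2m'a\cdot\frac n{32\tau}=\frac{am'n}{16\tau}.$$
By Lemma 3.1, the long-run expected number of speakers per step is at least $m'/(4\ell)=\Omega(m\min\{1,\gamma n/\tau\})$. At most $m$ workers speak in any step, so the reverse Fatou lemma gives a fixed stream on which the upper limit is at least this large. Its batch sizes are bounded. ∎

**Proof of Theorem 3.3.** If $m<256$, the result follows from Theorem 3.2, since $\gamma=1-e^{-\lambda}\ge\min(1,\lambda)/2$. Assume $m\ge256$, and set
$$\delta=\sqrt{2\kappa n},\qquad a=\lceil32\delta/m\rceil,\qquad \ell=\lceil2am/(\lambda n)\rceil.$$
By (1), $32\delta\le n/\sqrt{2m}$ and $m\le n/4096$. Hence both $\delta$ and $am$ are at most $n/4$.

Items arrive only at multiples of $\ell$. At such a step, worker 1 is first given enough items to bring the total weight into $(H-1,H]$, where $H=n-\delta-am/2\ge n/2$. This number depends only on earlier batches. In addition, every worker $j$ receives $a\xi_j$ items, with fresh fair bits. The weight is then at most $H+am\le He^{2am/n}$. It decays to at most $H$ within $\ell$ steps, so the construction can be repeated.

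Consider one such step. By symmetry and Hoeffding's inequality, the event $7m/16\le\sum_j\xi_j\le m/2$ has probability at least $1/2-e^{-m/128}>1/3$. On this event,
$$\delta\le n-W_k<\delta+1+am/16,$$
so $t:=\lceil(n-W_k)/a\rceil\le3m/32+2\le m/8$. For each such $\xi$, (S4) and Chebyshev's inequality give $\Pr[|S_k|=n]\le\kappa n/\delta^2=1/2$. Thus, with probability at least $1/6$, the event occurs and $|S_k|<n$.

In that case, fewer than $2t$ free workers have $\xi_j=0$. Otherwise, choose disjoint sets $I$ and $J$ of $t$ such workers. Flipping the bits in $I$, in $J$, or in $I\cup J$ preserves the transcript. It also raises the weight to at least $n$, so all three resulting samples have size $n$. Each local count depends only on the local bit, so
$$|S_k(\xi)|=|S_k(\xi^I)|+|S_k(\xi^J)|-|S_k(\xi^{I\cup J})|=n,$$
a contradiction.

At least $m/2-2t\ge m/4$ workers are therefore not free. By (5), the expected number of speakers is at least $m/48$. As in the previous proof, the cost is at least $m/(48\ell)=\Omega(\min\{m,\lambda n/a\})$. Finally, $a=O(\max\{1,\sqrt{\kappa n}/m\})$. ∎

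**Proof of Lemma 4.1.** We have $n-mg<C\le n$ and, by (3), $\sum_js_j\le n+mg$. The rounding rule makes $y_j$ nondecreasing during the round, and gives
$$\mathrm Ey_j=s_j,\qquad \operatorname{Var}y_j\le g^2/4,\qquad c_j\le y_j\le g\lceil s_j/g\rceil,\qquad y_j\le\max(1,2s_j).$$
The number of cells is at most $\sum_j(s_j/g+1-c_j/g)\le3m$, so there are enough tickets. Also $Z\le3mg\le n\le2C$, so the list is long enough.

*Item 1.* The quotas sum to $n$ by construction, and $N_j\le(y_j-c_j)+2c_j=y_j+c_j$. If $c_j=0$, this is at most $\max(1,2s_j)$, and it vanishes when $s_j=0$. Otherwise $s_j\ge c_j\ge1$, and it is at most $3s_j$.

*Item 2.* Given the $E_t$, the ticks assigned to different tickets form independent Poisson processes in $w$, with rates $E_t$. The tickets therefore survive independently, each with probability
$$\theta=\mathrm E\,e^{-E_t(w-v)}=v/w.$$
The assignment of tickets to cells depends only on the stream and the $U_j$. Hence $\mathrm Ez_j=\theta(s_j-c_j)$. Since $\theta\sum_js_j=n$, it follows that $\mathrm E[n-Z]=\theta C$. Each position in the list belongs to worker $j$ with probability $c_j/C$, independently of $Z$. Thus
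$$\mathrm EN_j=\theta(s_j-c_j)+\theta c_j=nw_j/w.$$

*Item 3.* Given all the $U_i$, the $z_j$ are independent, and the law of $z_j$ depends only on $y_j$. The $z_j$ are therefore independent unconditionally as well. Each rounding and each cell contributes variance at most $g^2/4$, so $\sum_j\operatorname{Var}z_j\le mg^2$. With $\bar\eta=\sum_j\eta_jc_j/C$,
$$\mathrm E\Bigl[\sum_j\eta_jN_j\Bigm|z\Bigr]=n\bar\eta+\sum_j(\eta_j-\bar\eta)z_j.$$
This has variance at most $mg^2$.

Given $z$, the first $n-Z$ slots consist of one full copy of the list, with a prefix added or a suffix removed. That prefix or suffix meets at most $3m$ blocks. The $\eta$-values of these blocks are draws without replacement, so they are nonpositively correlated. Each has variance at most $1/4$ and is counted between 0 and $g$ times. The conditional variance is thus at most $3mg^2/4$, which proves item 3.

*Messages.* A round uses $O(m)$ messages for initialization and signals. Its expected number of ticks is at most $(3m/v)\epsilon v\le m$. A tick or a change in some $y_j$ alters at most one $z_j$, by at most $g$, and so changes at most three quotas.

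In a round, the number of changes in $y_j$ is at most one more than the number of grid points that $s_j$ crosses. All workers together cross at most $2m$ multiples of $g$. For the other grid points, let $\psi(s)=\log_2\min(g,\max(1,s))$. Worker $j$ crosses at most one more of them than the increase in $\psi(s_j)$ during the round. Between rounds, $s_j$ is divided by at most $1+\epsilon$, so $\psi(s_j)$ falls by at most 1. Since $0\le\psi\le\log_2g$, these crossings total at most $2R+\log_2g$ per worker. ∎

**Proof of Theorem 4.2.** By (3), $V\le W_k\le(1+\epsilon)V$. The value of $V$ depends only on the stream.

Suppose that line 3 is used, as it is whenever $W_k\ge4n$. The local vector $\zeta$ has sum $3nW_{k,j}/V=3s_j$. If $3s_j\ge1$, the scaling factor is at most 1 by Lemma 4.1. If $0<3s_j<1$, then $\zeta$ has a single nonzero coordinate, which is scaled to $N_j\in\{0,1\}$. In both cases, given $N$, the scaled vector is admissible with sum $N_j$. The worker therefore outputs exactly $N_j$ items, so $|S_k|=n$. Moreover,
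$$\Pr[x\in S_k]=\mathrm E[N_j]\,f_k(x)/W_{k,j}=nf_k(x)/W_k.$$

Given $N$, the inclusion indicators $I_x$ have a fixed sum and nonpositive covariances. Conditionally on $N$, we thus have
$$\operatorname{Var}\Bigl[\sum_xh(x)I_x\Bigr]=-\frac12\sum_{x\ne y}\operatorname{Cov}(I_x,I_y)\,(h(x)-h(y))^2\le\frac12\sum_x\operatorname{Var}I_x\le\frac n2.$$
The conditional mean is $\sum_j\eta_jN_j$, where $\eta_j\in[0,1]$ is the weighted average of $h$ at worker $j$. By Lemma 4.1, the total variance is at most $n/2+2mg^2$.

Suppose instead that line 4 is used, for any value of $V$. Then $\rho\le\rho'_k$, and (S2) holds with $\rho_k=\rho$. We have $|S_k|\le\rho W_k+m\le n$ and
$$\mathrm E|S_k|=\rho W_k\ge\min\Bigl(W_k,\frac{n-m}{1+\epsilon}\Bigr)\ge\min(W_k,n-2mg).$$
The indicators are nonpositively correlated and $0\le h\le1$, so the variance is at most $\mathrm E|S_k|\le n$.

The first round starts with $w\ge1$, and each completed round multiplies $w$ by at least $1+\epsilon/2$. There are therefore $O((\lambda k+\ln(2+W_k))/\epsilon)$ rounds through step $k$. Item 4 follows from Lemma 4.1.

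For exponential decay, $\rho'_ke^{-\lambda k}=\min(e^{-\lambda k},3n/v)$ is nonincreasing in $k$. The multiplier in the in-place update is thus at most 1, and no discarded item is needed again. The number of stored items is at most $\rho'_kW_k+m\le3(1+\epsilon)n+m\le4n$. ∎

**Proof of Corollary 4.3.** By (1), $\tau/m\ge\sqrt{n/m}\ge64$. Let $g$ be the largest power of two that is at most $\tau/(4m)$. If $\sigma\ge\tau/2$, always use line 4, so that the shortfall is at most $2mg\le\sigma$. Otherwise $\tau<2\sqrt{\kappa mn}$, so $2mg^2\le\kappa n/2$, and Q-TBS is a $(0,\kappa)$-sampler. In both cases the cost is $O(\lambda n/g)=O(\lambda mn/\tau)$, because bounded batches give $W_k=O(k)$.

Alternatively, start a new round at the end of every step and send nothing else. The same correctness proof applies with $v=w$, and the cost is $O(m)$.

For exponential decay, $\gamma\ge\min(1,\lambda)/2$. For shifted polynomial decay, (2) holds with $\lambda=s/(1+d)$. The bound $F_\infty\le1+(1+d)/(s-1)$ then gives $\gamma\ge\lambda(s-1)/s^2$. In both cases Theorem 3.2 supplies the matching lower bound. ∎

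**Proof of Lemma 5.1.** For $N$ in the support of $P$, a ratio of binomial coefficients gives
$$-\frac{D_i(N)}{P(N)}=N_i-\frac{(w_i-N_i)N_j}{w_j+1-N_j}=\frac{N_i-rw_i}{1-r}. \tag{7}$$
Hence $p_i\le N_i/(w+1)$, and $\sum_ip_i\le1$. Outside the support, $D_i\ge0$.

The mass that leaves $N$ through partner $i$ is $P(N)p_i=(-D_i(N))^+/(w+1)$. Along any line in direction $e_j-e_i$, the sum of $D_i$ telescopes to zero. The mass that enters $N$ through partner $i$ is therefore $D_i(N)^+/(w+1)$. By (4), the resulting law is $P'$. The factors of $P$ that involve other workers are constant along the line, and they cancel on normalization.

By (7), the points of a line with $D_i<0$ have smaller $N_j$ than those with $D_i>0$. This includes the one possible point outside the support with $D_i>0$, at which $N_j=w_j+1$. Every move thus increases $N_j$. The expected number of slots moved equals the increase in $\mathrm EN_j$, which is at most $n/(w+1)$. ∎

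**Proof of Theorem 5.2.**

*Start-up.* The master must detect the $n$th arrival exactly. Let $d_0=\lceil\sqrt{n/m}\rceil$, and let each worker signal after every $d_0$ items. When the signalled total first reaches $n-2md_0$, fewer than $n$ items have arrived. The master then polls everyone and has each further arrival reported until $w=n$. This takes $O(\sqrt{mn})$ messages. At that point $N_j=w_j$, and Lemma 5.1 keeps the law correct from then on.

*Broadcasts.* There are $O(1+\epsilon^{-1}\log(T/n))$ rounds. By Lemma 5.1, at most $n\ln(T/n)$ slots move in expectation. This gives at most $\sqrt{n/m}\,\ln(T/n)$ further broadcasts in expectation. Rounds and broadcasts together use $O(m+\sqrt{mn}\log(T/n))$ expected messages.

*Calls.* Each call uses $O(1)$ expected messages. Fix an arrival at worker $j$, and put $b=w_j+1$ and $u=w+1-n$. We bound $\mathrm EA$ by Cauchy–Schwarz, writing $\|X\|=(\mathrm EX^2)^{1/2}$.

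The variable $Y=w_j-N_j$ is hypergeometric with $u-1$ draws. By Vandermonde's identity,
$$\mathrm E\frac{b(b+1)}{(Y+1)(Y+2)}=\sum_{y\ge0}\frac{\binom{w_j+2}{y+2}\binom{w-w_j}{u-1-y}}{\binom w{u-1}}\le\frac{(w+1)(w+2)}{u(u+1)}.$$
Since $1/(1-r)=b/(Y+1)$, we get $\|1/(1-r)\|\le\sqrt2\,(w+1)/u$. Hence $\|1/((1-r)v)\|=O(1/u)$.

For the numerator of $A$, note that $G\le\sum_i|N_i-\mathrm EN_i|+n(w-v)/v$ and $\sum_i\operatorname{Var}N_i\le n$. Thus $\|G\|\le3\sqrt{mn}$ and $\|\bar G\|\le5\sqrt{mn}$. Next, $\mathrm Er=(n/w)(1-1/b)$ and $\operatorname{Var}N_j\le bnu/w^2$, so
$$\|(n-rv)^+\|\le2\sqrt{mn}+n/b+\sqrt{nu/b}.$$
Multiplying the bounds and using $\min(1,t)\le\sqrt t$, we find that the call probability is
$$\mathrm E\min(1,A)=O\Bigl(\frac{\sqrt{mn}}u+\sqrt{\frac n{ub}}\Bigr).$$

Now sum over the arrivals with $U\le u<2U$. If worker $j$ receives $t_j$ of them, its values of $b^{-1/2}$ sum to at most $2\sqrt{t_j}$. Also $\sum_j\sqrt{t_j}\le\sqrt{mU}$. Each doubling of $u$ therefore produces $O(\sqrt{mn})$ calls in expectation, and the total is $O(\sqrt{mn}\log T)$.

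*Storage.* We combine the above with sampling by levels, as in [3]. Substream 0 is the whole stream, and substream $\ell+1$ retains each item of substream $\ell$ independently with probability $1/2$. In stage $\ell$, the workers store only substream $\ell$ and run the protocol on it. The stage ends when substream $\ell+1$ reaches $2n$ items, which is detected by one poll followed by the start-up procedure with threshold $2n$. The master then begins the next stage by drawing hypergeometric quotas directly.

The current stage is a symmetric function of the items' levels. Given the levels, the output is a uniform $n$-subset of the current substream. Its law is therefore invariant under permutations of all the items, and so it is uniform.

A stage $\ell\ge1$ starts at $u=n+1$. If its substream grows to $T_\ell$ items, it uses $O(\sqrt{mn}\,T_\ell/n)$ expected messages by the bounds above. Given substream $\ell$, the expectation of $T_\ell$ is at most $4n$. By Markov's inequality, the stage is reached with probability at most $\min(1,T2^{-\ell}/(2n))$. The total remains $O(\sqrt{mn}\log T)$.

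At a fixed time, let $X_\ell$ be the size of substream $\ell$. The stored substream satisfies $X_{\ell+1}<2n$. For $x>8n$, Hoeffding's inequality gives $\Pr[X_{\ell+1}<2n\mid X_\ell=x]\le e^{-x/8}$. The chain $(X_\ell)$ visits each positive value at most twice in expectation. The expected storage is thus at most $8n+2\sum_{x>8n}xe^{-x/8}=O(n)$. This proves item 1.

*Lower bound.* Here $\tau=\sqrt{mn}\le n/64$. Give worker $m$ an initial batch of $4n$ items. At each later step, set $a=\lceil32\tau W_{k-1}/(m'n)\rceil$. Give $a$ items to worker $m$, and $a\xi_j$ items to each worker $j\le m'$, with fresh fair bits. Then $W_{k,j}\le W_k/2$ for $j\le m'$, and
$$W_k\le W_{k-1}+2m'a\le\frac{am'n}{16\tau}.$$
Lemma 3.1 therefore applies at every such step. Moreover, $W_k\le(1+65\tau/n)W_{k-1}$. At least $\lfloor(n/(65\tau))\ln(T/(4n))\rfloor\ge1$ of these steps fit within $T$ items, and each has at least $m'/4$ speakers in expectation. Averaging over the bits gives a fixed stream with the stated cost. A uniform $n$-subset satisfies (S1)–(S4) with $\sigma=0$ and $\kappa=1$, which gives the last assertion. ∎
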